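# On the reduction of adaptive control of finite Markov chains to stochastic bandit problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an unknown controlled Markov chain with $k$ states, an arbitrary set of controls and bounded costs. We assume that its average cost optimality equation has a solution of span at most a known number $H$. Any stochastic bandit algorithm with regret at most $r$ on the one-step problems of the chain is turned into an adaptive strategy with regret $O(Hk^3(r+\sqrt T)\ln^3(HT))$ at time $T$. No mixing or smoothness is assumed. Consequently, for every convex class of $[0,1]$-valued functions which contains the constants and a nonconstant function and is closed under $f\mapsto1-f$, adaptive control and the bandit problem have the same minimax regret up to a factor $O(\ln^3T)$, for fixed $k$ and $H$. For communicating chains with a known bound on the diameter, a second reduction needs only polynomial computation besides that of the bandit algorithm.

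*2020 Mathematics Subject Classification*: 93E35, 90C40, 62L05.

*Key words and phrases*: adaptive control, controlled Markov chain, bandit problem, minimax regret.

## 1. Introduction

Consider a controlled Markov chain with state space $E=\{1,\dots,k\}$, $k\ge2$, and controls in a measurable space $A$. At time $t=0,1,\dots$ the controller sees the state $x_t$ and chooses $v_t\in A$, using the past and possibly randomizing. It then observes a cost $C_t\in[0,1]$ and the next state. Given the past, the law of $(C_t,x_{t+1})$ depends only on $(x_t,v_t)$, in a measurable way. This law is unknown. We write $c(i,v)$ for the mean cost and $p^v(i,j)$ for the transition probabilities.

For $h\in\mathbb R^k$, whose coordinates we denote by $h_i$ or $h(i)$, put
$$Q_h(i,v)=c(i,v)+\sum_j p^v(i,j)h_j,\qquad (Lh)_i=\inf_{v\in A}Q_h(i,v).$$
The operator $L$ is monotone and commutes with the addition of constants. Our only assumption on the recurrence structure is the following.

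**(A)** For a known integer $H\ge1$ there are $\rho^*\in[0,1]$ and $h^*\in[0,H]^k$ with $Lh^*=h^*+\rho^*$.

Then $\rho^*$ is the optimal average cost per unit time from every initial state, and we want to minimize the regret
$$\mathrm{Reg}_T=\sum_{t=0}^{T-1}C_t-T\rho^*.$$
Every communicating chain satisfies (A) for some $H$ (see Section 3).

In the *bandit problem* with mean function $f:A\to[0,1]$, an algorithm chooses $v_1,\dots,v_n$ one after another. After each choice it sees a Bernoulli variable with mean $f(v_t)$. Its regret is $\mathbb E\sum_{t\le n}(f(v_t)-\inf f)$.

Drabik and Stettner [7] borrowed the window estimator of Agrawal's continuum-armed bandit [2] and built from it nearly optimal adaptive procedures for $A=[0,1]$. Our aim is to show that every bandit algorithm can be carried over to controlled chains, together with its rate.

To state the main consequence, let $\mathcal F$ be a convex class of functions $A\to[0,1]$ which contains the constants and is closed under $f\mapsto1-f$. Let $r_T$ be the minimax regret of the bandit problem over $\mathcal F$. Let $R_T$ be the minimax expected regret over the chains satisfying (A) whose costs and transition probabilities, as functions of the control, belong to $\mathcal F$ (Section 4 gives the precise definition). We prove that
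$$r_T-1\le R_T\lesssim Hk^3\,(r_T+\sqrt T)\ln^3(HT). \tag{1}$$
Here and below $\lesssim$ means inequality up to an absolute constant factor. The term $\sqrt T$ is $O(r_T)$ unless $\mathcal F$ consists of constants.

Fix a horizon $T\ge3$ and an integer $1\le n\le T$. The bandit algorithm enters only through the following assumption.

**(B)** We are given an algorithm $\mathcal A$ and a number $r$ such that the $n$-step regret of $\mathcal A$ is at most $r$ for each of the functions $Q_h(i,\cdot)/(1+H)$, $i\in E$, $h\in[0,H]^k$.

Put
$$\sigma=(1+H)(r+\sqrt n),\qquad \delta=10\sigma/n,\qquad b=\lceil18\sigma\ln T\rceil. \tag{2}$$

Two auxiliary results will be used in both of our procedures. The first turns $\mathcal A$ into a test.

For $i\in E$, $h\in[0,H]^k$ and $\rho\ge-1$ we define the *local controller* $(i,h,\rho)$. It acts only in state $i$ and keeps its memory between the times at which it is called. The *excess* of one of its steps is
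$$C_t+h(x_{t+1})-h_i-\rho,$$
which is at most $H+2\le2\sigma$. The controller takes its controls from a copy of $\mathcal A$, and returns to that copy a Bernoulli variable with parameter $(C_t+h(x_{t+1}))/(1+H)$. The copy is replaced by a fresh one after $n$ steps, or earlier if the excess accumulated by this copy exceeds $4\sigma$.

When the total excess over all copies exceeds $b$, the controller raises an *alarm* and is discarded. Hence the total excess of a local controller never exceeds $2b$.

**Proposition 1.** *Assume* (B). *Let a strategy create, call and discard local controllers in any nonanticipating way. With probability at least $1-1/T$, every controller $(i,h,\rho)$ which raises an alarm during the first $T$ steps satisfies*
$$(Lh)_i-h_i>\rho-\delta. \tag{3}$$

*Proof.* At most $T$ controllers act. It therefore suffices to show that a controller violating (3) raises an alarm with probability at most $T^{-2}$, conditionally on the history before its first step. By the Markov property we may let it run alone and forever, resetting the state to $i$ after each step.

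Consider one copy of $\mathcal A$, continued for all $n$ steps. It faces the bandit problem with mean $Q_h(i,\cdot)/(1+H)$. Let $M_m$ be the sum of the first $m$ martingale differences $C_t+h(x_{t+1})-Q_h(i,v_t)$, and put
$$U=\sum_{t=1}^n\big(Q_h(i,v_t)-(Lh)_i\big)+\max_{m\le n}|M_m|.$$
The differences have variance at most $(1+H)^2/4$, so (B) and Doob's inequality give $\mathbb EU\le\sigma$. Since (3) fails, the excess of the first $m$ steps is at most $U-m\delta$.

With probability at least $3/4$ we have $U\le4\sigma$. In that case the copy is not interrupted, and its final excess is at most $4\sigma-n\delta=-6\sigma$. In all cases its excess stays at most $6\sigma$.

Let $S_j$ be the total excess of the first $j$ copies. Since $\frac34\cdot\frac13+\frac14\cdot3=1$, the sequence $3^{S_j/(6\sigma)}$ is a supermartingale. Therefore
$$\mathbb P\Big(\sup_jS_j\ge12\sigma\ln T\Big)\le3^{-2\ln T}\le T^{-2}.$$
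Outside this event the total excess is always less than $12\sigma\ln T+6\sigma\le b$. ∎

The second result removes the need to know $\rho^*$. Suppose that for each *level* $\rho\ge0$ we have a control procedure $\Pi(\rho)$ which can be started in any state and may stop by itself after one or more steps. Given an integer $B\ge1$, the *level search* starts with $\lambda=0$, $\theta=1$ and repeats the following round.

> Start $\Pi(\lambda+\theta)$ afresh and run it for at most $\lceil2B/\theta\rceil$ steps. If it stops by itself, replace $(\lambda,\theta)$ by $(\lambda+\theta,2\theta)$ (an *up round*). Otherwise replace $\theta$ by $\theta/2$ (a *down round*).

**Proposition 2.** *Let $\bar\rho\ge0$. Consider a trajectory of length $T$ on which every call $\Pi(\rho)$ has the following properties:*

(i) *the sum of $C_t-\rho$ over each initial segment of the call is at most $B$;*

(ii) *the call stops by itself only if $\rho<\bar\rho$.*

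*Then $\sum_{t<T'}(C_t-\bar\rho)\le19B\log_2T$ for all $T'\le T$.*

*Proof.* We may assume $\bar\rho\le1$. By (ii), the number $\Delta=\bar\rho-\lambda$ is nonnegative and nonincreasing, and an up round requires $\theta<\Delta\le1$. Hence $\theta\le1$ throughout, and there are no more up rounds than down rounds.

By (i), a round of $m$ steps contributes at most $B+m(\theta-\Delta)$ to the sum. This is at most $3B$ for every round, at most $B$ for an up round, and at most $-B$ for a down round with $\Delta\ge2\theta$.

Call the other down rounds exceptional. Between two down rounds with the same $\theta$ there is an up round with step $\theta/2$, which decreases $\Delta$ by $\theta/2$. So each value of $\theta$ occurs in at most four exceptional rounds. A completed down round has $2B/\theta\le T$, which leaves at most $\log_2T$ values of $\theta$.

Charge each up round to a different down round. Counting a last unfinished round separately, the sum is at most $4B\cdot4\log_2T+3B$. ∎

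The procedures of [7] assume uniform ergodicity, explore the whole cube $[0,1]^k$ of Markov controls, and come without a rate. Later work obtained rates for particular smoothness classes, for example in [13, 19] for average costs and in [10] for a finite horizon. Those papers allow continuous state spaces, which we do not. For finite $A$ the minimax regret is known up to logarithms [4, 11], with a better dependence on $k$ and $H$ than in (1). The theory of [8] covers general model classes, but its upper and lower bounds are separated by the complexity of estimating the model.

Placing a bandit algorithm in every state is the idea of V-learning [12, 17], which treats finite horizons and finite control sets and uses algorithms for adversarial bandits. Kash, Reyzin and Yu [14] gave a reduction for discounted problems. It requires fast mixing, invariant measures bounded away from zero, and a slowly changing adversarial algorithm. We know of no earlier reduction of average cost control to stochastic bandits without mixing, and of no earlier comparison such as (1) for arbitrary convex classes.

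If $h^*$ were known, one could simply run $\mathcal A$ on $Q_{h^*}(i,\cdot)$ in each state $i$. The difficulty is that every guess of $h^*$ costs as much as a whole bandit problem, and that the chain decides in which state a wrong guess is exposed. In Section 2 we show that a single exposed state suffices to eliminate a $1/k$ fraction of the remaining guesses. Section 3 gives a computationally efficient procedure for communicating chains. In Section 4 we prove (1) and show that convexity cannot be omitted.

## 2. Adaptive control based on cost tests

For $h\in\mathbb R^k$ and $i\in E$ define the *sector*
$$S_i(h)=\{g\in\mathbb R^k:\ h_i-g_i=\max_j(h_j-g_j)\}.$$
If $g\in S_i(h)$, then $h\le g+(h_i-g_i)$. Applying $L$, we obtain
$$(Lh)_i-h_i\le(Lg)_i-g_i\qquad\text{for }g\in S_i(h). \tag{4}$$
Thus an alarm at $i$ rules out a whole sector. We choose $h$ so that all the sectors are large.

The next statement is essentially the even splitting property of tropical medians [6], and we include a short proof. Similar balanced points were used in [5, 9] to find fixed points of contractions with few queries.

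**Proposition 3.** *For every nonempty finite set $G\subset[0,H]^k$ there is $h\in[0,H]^k$ such that $|G\cap S_i(h)|\ge|G|/k$ for all $i\in E$.*

*Proof.* The convex function
$$\Phi(h)=\sum_{g\in G}\max_j(h_j-g_j)-\frac{|G|}k\sum_jh_j$$
is invariant under the addition of constants. If $\min_jh_j=0$, then $\Phi(h)\ge|G|(\max_jh_j/k-H)$. So $\Phi$ attains its minimum at some $h$ with $\min_jh_j=0$.

The right derivative of $\Phi$ in the $i$th coordinate at this point equals $|G\cap S_i(h)|-|G|/k$, and it must be nonnegative. Finally, take $i$ with $h_i=0$ and $g\in G\cap S_i(h)$. Then $h_j\le g_j-g_i\le H$ for all $j$. ∎

The procedure $\Pi_c(\rho)$ starts with the grid $G=\{0,1/T,2/T,\dots,H\}^k$ and repeats the following *phase*.

1. Choose $h$ for the current set $G$ as in Proposition 3, and create the local controllers $(i,h,\rho)$, $i\in E$.
2. At each time call the controller of the current state. Continue until one of them, say the one at $i$, raises an alarm.
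3. Discard all the controllers and replace $G$ by $G\setminus S_i(h)$. Stop if $G$ is empty.

Put $K=\lceil k^2\ln(HT+1)\rceil$. Let $V_c$ be the level search applied to $\Pi_c$ with $B=3kbK$.

**Theorem 1.** *Under* (A) *and* (B), *for every initial state, the strategy $V_c$ satisfies*
$$\max_{T'\le T}\mathrm{Reg}_{T'}\lesssim H\,(r+\sqrt n)\Big(\frac Tn+k^3\ln^3(HT)\Big) \tag{5}$$
*with probability at least $1-1/T$. The same bound holds for $\mathbb E\,\mathrm{Reg}_T$.*

*Proof.* We verify the hypotheses of Proposition 2, with $\bar\rho=\rho^*+\delta+1/T$, on the event of Proposition 1.

Each phase multiplies $|G|$ by at most $1-1/k$, and $(1-1/k)^K(HT+1)^k<1$. So a call has at most $K$ phases. Over an initial segment $t_0\le t<t_1$ of a phase,
$$\sum_t(C_t-\rho)=\sum_t\big(C_t+h(x_{t+1})-h(x_t)-\rho\big)+h(x_{t_0})-h(x_{t_1})\le2kb+H\le3kb,$$
because the sum on the right is the total excess of $k$ local controllers. This proves (i).

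Let $g^*$ be $h^*$ rounded down to the grid. Then
$$Lg^*\le Lh^*\le h^*+\rho^*\le g^*+\rho^*+1/T.$$
If the call stops, then $g^*$ has been removed. So some controller $(i,h,\rho)$ with $g^*\in S_i(h)$ has raised an alarm. By (3) and (4),
$$\rho-\delta<(Lh)_i-h_i\le(Lg^*)_i-g^*_i\le\rho^*+1/T.$$
This proves (ii).

Proposition 2 now gives $\mathrm{Reg}_{T'}\le\delta T+1+57kbK\log_2T$, and (5) follows from (2). Since $\mathrm{Reg}_T\le T$, the exceptional event adds at most $1$ to the expectation. ∎

The proof uses only the inequality $Lh^*\le h^*+\rho^*$. The strategy never estimates a transition probability. On the other hand, it stores a set whose size is exponential in $k$.

## 3. Adaptive control based on recorded transitions

We now remove the exponential computation, under a stronger assumption.

**(C)** For a known integer $D\ge1$ and all $i,j\in E$, the infimum $d^j_i$ over all strategies of the expected time to reach $j$ from $i$ is at most $D$.

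Such a $D$ exists exactly when the chain is communicating. This is the case under the positivity assumption of [7]. It is also the case under the recurrence assumption of [7], once $E$ is restricted to the states accessible from the recurrent state.

Under (C) every discounted value function has span at most $D$, and the usual vanishing discount argument gives (A) with $h^*\in[0,D]^k$. Conditioning on the first step gives
$$1+\inf_v\sum_lp^v(i,l)d^j_l\le d^j_i\qquad\text{for }i\ne j. \tag{6}$$

Throughout this section we assume (B) with $H=4D$ and $n=T$. Increasing $r$ if necessary, we assume that $r\ge\sqrt{kT}$.

We first construct *transfers*, which move the chain to a prescribed state. For each target $j$ keep a vector $w^j\in\{0,1,\dots,H\}^k$, initially zero, and local controllers $(i,w^j,-1)$, $i\ne j$. A transfer to $j$ calls these controllers until $j$ is reached. After an alarm at $i$, we replace $w^j_i$ by $\min(w^j_i+1,H)$ and replace all the controllers of the target $j$ by new ones. The vector and the controllers are kept from one transfer to the next.

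**Proposition 4.** *Assume* (C) *and $\delta\le1$, and suppose that all alarms satisfy* (3). *Then the total duration of the first $m$ transfers, the last of which may be unfinished, is at most $mH+3k^3Hb$.*

*Proof.* Fix $j$, and write $w=w^j$ and $\bar w=4d^j\le H$. By (6), $(L\bar w)_i\le\bar w_i-3$ for $i\ne j$. If $w\le\bar w$ and an alarm occurs at $i$, then (3) gives
$$w_i<(Lw)_i+2\le(L\bar w)_i+2\le\bar w_i-1.$$
By induction $w\le\bar w$ at all times, and every alarm increases a coordinate of $w$ by one. So the target $j$ has at most $(k-1)H$ alarms and at most $k^2H$ controllers.

For a step of a transfer to $j$, with excess $e_t$ and current vector $w$, we have
$$1\le C_t+1=e_t+w(x_t)-w(x_{t+1}).$$
The excesses sum to at most $2k^2Hb$. Over one transfer, the terms $w(x_t)-w(x_{t+1})$ sum to at most $H$ plus the number of alarms in that transfer. Hence $m_j$ transfers to $j$ take at most $m_jH+3k^2Hb$ steps. It remains to sum over $j$. ∎

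Next fix a level $\rho\ge0$. A *record* $a$ at state $i$ is the list of the $m\ge1$ steps made so far by some local controller at $i$, with their controls, costs and next states. It defines the affine functions
$$Z_a(g)=\sum_{t\in a}\big(C_t+g(x_{t+1})-g_i-\rho\big),\qquad \ell_a(g)=\frac{Z_a(g)+b}m.$$
They are invariant under adding constants to $g$ and nondecreasing in $g_j$ for $j\ne i$. Moreover, $|\ell_a(g)-\ell_a(g')|\le2\|g-g'\|_\infty$. To *replay* $a$ means to use one of its $m$ controls, chosen uniformly at random.

Given a finite collection of stored records and $\eta\in\mathbb R$, put
$$P_\eta=\{g\in\mathbb R^k:\ \max g-\min g\le H,\ \ell_a(g)\ge\eta\text{ for all stored }a\}.$$
For $g\in P_\eta$, call a state $i$ *tight* if $g_i=\min g+H$, or if $\ell_a(g)=\eta$ for some stored record $a$ at $i$. The *default move* at a tight state is, in the first case, a transfer to a state where $g$ is minimal. Otherwise it is one replay of such a record $a$.

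**Proposition 5.** (a) *Let $h\in P_\eta$ and $W\subsetneq E$. If $g$ maximizes $\sum_ig_i$ over the set $\{g\in P_\eta:\ g_i=h_i\text{ for }i\notin W\}$, then all states in $W$ are tight for $g$.*

(b) *Suppose that at least one record is stored, and let $\eta=\max_{g\in[0,H]^k}\min_a\ell_a(g)$. Then there is $g\in P_\eta$ for which all states are tight. It can be found by solving $k+1$ linear programs.*

*Proof.* (a) The set is nonempty and compact. If $i\in W$ were not tight, a small increase of $g_i$ would preserve all the constraints.

(b) Compute $\eta$ and a point $h\in P_\eta$. For each $j$ let $g^j$ be given by (a) with $W=E\setminus\{j\}$. If $j$ is tight for $g^j$ for some $j$, we are done. Otherwise $\ell_a(g^j)>\eta$ for each $j$ and each record $a$ at $j$. The average of the $g^j$ then has span at most $H$ and satisfies $\ell_a>\eta$ for all $a$. Translating it into $[0,H]^k$ contradicts the definition of $\eta$. ∎

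We shall also use the shallow cuts of the ellipsoid method (see [3]). Let $\mathcal E\subset\mathbb R^k$ be an ellipsoid with centre $h$, let $u\ne0$, and put $\omega=\max_{y\in\mathcal E}u\cdot(y-h)$. For $-1/k\le\alpha<1$, the set $\{y\in\mathcal E:u\cdot(y-h)\ge\alpha\omega\}$ lies in an explicitly given ellipsoid whose volume is
$$\Big(\frac{k^2(1-\alpha^2)}{k^2-1}\Big)^{(k-1)/2}\,\frac{k(1-\alpha)}{k+1}$$
times that of $\mathcal E$. To *cut in direction $u$* will mean to replace $\mathcal E$ by this ellipsoid with $\alpha=-1/(2k)$. The ratio of volumes is then at most
$$\exp\Big(\frac3{8(k+1)}-\frac1{2(k+1)}\Big)=\exp\Big(-\frac1{8(k+1)}\Big). \tag{7}$$

We can now describe the procedure $\Pi_p(\rho)$. It starts with no records, with fresh data for the transfers, and with $\mathcal E$ the ball circumscribed about $[0,H]^k$. Write $P=P_0\cap[0,H]^k$ and
$$K'=\lfloor8k(k+1)\ln(2\sqrt kHT)\rfloor+1.$$

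1. If $K'$ cuts have been made, go to step 5. Otherwise let $h$ be the centre of $\mathcal E$. If $h\notin P$, cut in the direction of the gradient of a violated constraint (written in the form "$\ge0$") and repeat this step. If $h\in P$, put $W=\emptyset$.
2. Begin an *episode*. Compute $g$ as in Proposition 5(a) with $\eta=0$, and create new local controllers $(i,h,\rho)$ for $i\notin W$. In the states of $W$ make the default moves. In the other states call these controllers, except while a transfer is in progress. Let $Z^i$ be the function $Z_a$ of the current record of the controller at $i$. Continue until the condition of step 3 or step 4 is met.
3. If the controller at some $i\notin W$ raises an alarm, that is, $Z^i(h)>b$, add $i$ to $W$. Stop if $W=E$, and otherwise return to step 2.
4. If for some $i\notin W$ we have $Z^i(h)\le b$ and $Z^i(g)>(4k+1)b$, store the record of this controller. Cut in the direction of the gradient of $Z^i$ and return to step 1.
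5. Begin a final episode. Compute $\eta$ and $g$ as in Proposition 5(b), and make the default moves forever.

Let $V_p$ be the level search applied to $\Pi_p$ with $B=6k^2b(kK'+1)+3k^3Hb$.

**Theorem 2.** *Assume* (C), *and assume* (B) *with $H=4D$ and $n=T$. For every initial state, with probability at least $1-3/T$, the strategy $V_p$ satisfies*
$$\max_{T'\le T}\mathrm{Reg}_{T'}\lesssim k^5D^2\,(r+\sqrt{kT})\ln^3(kDT). \tag{8}$$
*Each time step requires at most one step of $\mathcal A$ and one randomization of its own. It also requires a number of real arithmetic operations, square roots and linear programs which is polynomial in $k$ and $\ln(DT)$, and these programs are of polynomial size.*

*Proof.* The statement about computation follows from the description, since a call stores at most $K'$ records. If $\delta>1$, then $\mathrm{Reg}_{T'}\le T<10\sigma$ and (8) holds. So assume $\delta\le1$.

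*The cuts.* We claim that $P\subset\mathcal E$ at all times. A cut in step 1 clearly preserves this. In step 4 let $u$ be the gradient of $Z^i$. Before the new record is stored, the vector $g-\min g$ lies in $P\subset\mathcal E$. Hence
$$\omega\ge Z^i(g)-Z^i(h)>4kb,$$
and in particular $u\ne0$. The new constraint $Z^i(y)+b\ge0$ implies
$$u\cdot(y-h)\ge-b-Z^i(h)\ge-2b\ge-\omega/(2k).$$
This proves the claim.

The initial ball has volume at most $(\sqrt kH)^k$. By (7), after $K'$ cuts the volume of $P$ is less than $(2T)^{-k}$. So at step 5 at least one record is stored. Moreover,
$$\eta<1/T, \tag{9}$$
since otherwise $P$ would contain a cube of side $1/(2T)$ with a vertex at a maximizer of $\min_a\ell_a$.

*The random errors.* Since $r\ge\sqrt{kT}$, we have $b\ge18(1+H)\sqrt{kT}\ln T$. Consider a martingale with at most $T$ increments, each conditionally confined to an interval of length $1+H$. By the maximal form of the Azuma–Hoeffding inequality, it exceeds $b$ with probability at most
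$$\exp\big(-2b^2/(T(1+H)^2)\big)\le2^{-k}T^{-2}.$$

Apply this to the partial sums of $Q_y(i,v_t)-C_t-y(x_{t+1})$, for each of the at most $T$ local controllers which act and each $y\in\{0,H\}^k$. These sums are affine in $y$ and invariant under adding constants to $y$. So with probability at least $1-1/T$, every stored record $a$, at a state $i$ and of length $m$, satisfies
$$\frac1m\sum_{t\in a}Q_g(i,v_t)-g_i-\rho\le\ell_a(g)\qquad\text{whenever }\max g-\min g\le H. \tag{10}$$

For a step in an episode with vector $g$, put
$$\xi_t=C_t+g(x_{t+1})-g(x_t)-\rho.$$
If the step is a replay of $a$, the conditional mean of $\xi_t$ is the left side of (10). Apply the same inequality to the centred $\xi_t$ of the replays in an episode. With probability at least $1-1/T$, their partial sums are at most $b$ in every episode.

We now work on the intersection of these two events with the event of Proposition 1. We verify the hypotheses of Proposition 2 with $\bar\rho=\rho^*+\delta$.

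*Property* (i). Each transfer joins two states between which $g$ falls by exactly $H$. Regard an unfinished transfer as ending at its target. Telescoping $g$ and using $C_t-\rho\le1$, we get for an initial segment of an episode
$$\sum_t(C_t-\rho)\le\sum_{t\text{ outside transfers}}\xi_t+\sum_{\text{transfers}}(\text{duration}-H)+H. \tag{11}$$

The steps of the controller at $i$ contribute $Z^i(g)\le(4k+2)b\le5kb$ to the first sum on the right. A replayed record has $\ell_a(g)=0$, or $\ell_a(g)=\eta$ in the final episode. So by (9) and (10) the replays contribute at most $b+1$. Thus the first and third terms in (11) total at most $5k^2b+b+1+H\le6k^2b$.

At most $k$ episodes use a given centre $h$, so a call has at most $kK'+1$ episodes. By Proposition 4, the middle terms of (11) total at most $3k^3Hb$ over any initial segment of the call. This proves (i).

*Property* (ii). If the call stops, then (3) holds for one vector $h$ and all $i\in E$. Choose $i$ with $h^*\in S_i(h)$. Then (4) gives $\rho-\delta<\rho^*$.

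Proposition 2 yields $\mathrm{Reg}_{T'}\le10\sigma+19B\log_2T$. Substituting (2) and the value of $B$ gives (8). ∎

## 4. Minimax regret of adaptive control

Call a class $\mathcal F$ of measurable functions $A\to[0,1]$ *admissible* if it is convex, contains the constants in $[0,1]$, and is closed under $f\mapsto1-f$. Let $r_n$ be the infimum, over bandit algorithms, of the worst $n$-step regret over $\mathcal F$. This sequence is nondecreasing.

Let $\mathcal M(\mathcal F,k,H)$ be the set of chains with $k$ states which satisfy (A) and for which
$$c(i,\cdot)\in\mathcal F\quad\text{and}\quad v\mapsto\sum_{j\in S}p^v(i,j)\ \text{ belongs to }\mathcal F\qquad\text{for all }i\in E,\ S\subset E.$$
Let $R_T$ be the infimum, over strategies, of the supremum of $\mathbb E\,\mathrm{Reg}_T$ over these chains and their initial states.

**Theorem 3.** *For every admissible class $\mathcal F$ and all integers $k\ge2$, $H\ge1$, $T\ge3$,*
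$$r_T-1\le R_T\lesssim H\min_{1\le n\le T}\,(r_n+\sqrt n)\Big(\frac Tn+k^3\ln^3(HT)\Big). \tag{12}$$
*In particular, for fixed $k$ and $H$:*

(a) *$R_T=o(T)$ if and only if $r_T=o(T)$;*

(b) *if $\mathcal F$ contains a nonconstant function, then $r_T-1\le R_T=O(r_T\ln^3T)$.*

*Proof.* For $h\in[0,H]^k$ we have
$$\frac1H\sum_jp^v(i,j)h_j=\int_0^1\sum_{j:\,h_j>Hz}p^v(i,j)\,dz.$$
This is a finite convex combination of members of $\mathcal F$. Hence $Q_h(i,\cdot)/(1+H)\in\mathcal F$, and (B) holds with $r=r_n+1$ and one algorithm for the whole class. Theorem 1 gives the upper bound.

For the lower bound, associate with $f\in\mathcal F$ the chain with
$$C_t=1_{\{x_t=2\}},\qquad p^v(i,2)=f(v),\qquad p^v(i,1)=1-f(v).$$
It belongs to $\mathcal M(\mathcal F,k,H)$, with $h^*_i=1_{\{i=2\}}$ and $\rho^*=\inf f$. A strategy for these chains, started at $1$, is a bandit algorithm with observations $1_{\{x_{t+1}=2\}}$. Its expected regret is
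$$\mathbb E\sum_{t=0}^{T-2}f(v_t)-T\inf f,$$
which is at least its $T$-step bandit regret minus $1$. This proves (12).

Statement (a) follows from (12) by letting first $T$ and then $n$ tend to infinity.

For (b) we take $n=T$, and it remains to bound $r_T$ from below by a multiple of $\sqrt T$. Let $f\in\mathcal F$ have oscillation $\kappa>0$, and put $\varepsilon=1/(4\sqrt T)$. The functions $f_\pm=\frac12\pm\varepsilon(f-\frac12)$ belong to $\mathcal F$, and their regrets along any sequence of $T$ controls add up to $\varepsilon\kappa T$.

For any algorithm, the two laws of the history have relative entropy at most $4T\varepsilon^2/(1-\varepsilon^2)\le4/15$. By Pinsker's inequality their total variation distance is less than $1/2$. So the two expected regrets add up to at least $\varepsilon\kappa T/2$, and $r_T\ge\kappa\sqrt T/16$. ∎

The chains in the lower bound have a known cost function. So Theorem 3 also holds when, as in [7], only the transitions are unknown.

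Every bandit bound for an admissible class now becomes a bound for adaptive control, with an exponent that does not depend on the number of states. We give three examples.

- If $\mathcal F$ consists of the $[0,1]$-valued functions on $[0,1]^d$ in a Hölder ball of order $\beta>0$, centred at $1/2$ and containing the constants, then $R_T=O(T^{(\beta+d)/(2\beta+d)})$ up to logarithms, by [16, 18].
- If $\mathcal F$ consists of the $[0,1]$-valued $1$-Lipschitz functions on a compact metric space, then $R_T=O(T^{(d+1)/(d+2)})$ for every $d$ larger than the max-min-covering dimension of the space, by [16].
- If $\mathcal F$ consists of the $[0,1]$-valued functions in a $d$-dimensional linear space containing the constants, then $R_T=O(d\sqrt T)$ up to logarithms, by [1].

At the cost of further logarithms, the horizon and the span need not be known.

**Corollary.** *For every admissible $\mathcal F$ and every $k\ge2$ there is one strategy such that, for every chain in $\bigcup_H\mathcal M(\mathcal F,k,H)$ and every initial state, almost surely*
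$$\limsup_{T\to\infty}\frac{\mathrm{Reg}_T}{(r_T+\sqrt T)\ln^5T}<\infty.$$

*Proof.* On the time interval $[2^m,2^{m+1})$, $m\ge2$, use $V_c$ with horizon $2^m$, $n=2^m$, $r=r_n+1$ and $H=m$. Assumption (A) holds for all large $m$. By the Borel–Cantelli lemma, almost surely (5) holds on all but finitely many intervals. Each such interval begun before time $T$ contributes at most $O((r_T+\sqrt T)\ln^4T)$, and there are at most $\log_2T$ of them. ∎

**Remark 1.** Convexity cannot be omitted from Theorem 3. Let $\mathcal F$ be the class of all monotone functions $[0,1]\to[0,1]$. It has the other two required properties, and $r_T=O(\sqrt T)$ because the minimum is attained at an endpoint.

Take $k=2$, $\varepsilon=4^{-T}$ and $z\in\{0,\varepsilon,\dots,1-\varepsilon\}$, and put
$$C_t=\tfrac12\big(1_{\{x_t=2\}}+1_{\{v_t\ge z+\varepsilon\}}\big),\qquad p^v(i,2)=1_{\{v<z\}}.$$
Then (A) holds with $\rho^*=0$ and $h^*_i=\frac12 1_{\{i=2\}}$. Until the interval $[z,z+\varepsilon)$ is hit, a step reveals only on which side of it the control lies. So a deterministic strategy can try fewer than $2^T$ different points, over all $z$, up to its first hit.

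For uniformly random $z$, any strategy therefore hits the interval with probability at most $2^{-T}$. Without a hit the total cost is at least $(T-1)/2$. Hence $R_T\ge(T-1)/4$.

**Remark 2.** In the setting of [7], $A=[0,1]$ and the data are only assumed continuous in $v$. In the proof of the Corollary, restrict the controls on the $m$th interval to $\{0,1/m,\dots,1\}$, and let $\mathcal A$ be a finite-armed bandit algorithm with $r\lesssim\sqrt{mn}$.

By uniform continuity, the restricted operator satisfies $Lh^*\le h^*+\rho^*+o(1)$ as $m\to\infty$, and Theorem 1 needs only this inequality. So a single strategy gives $\limsup_T T^{-1}\sum_{t<T}C_t\le\rho^*$ almost surely for every continuous model satisfying (A) for some $H$. It requires neither uniform ergodicity nor a known modulus of continuity.

**Remark 3.** We do not know whether the logarithms in (12) are necessary, and we do not claim that the powers of $k$, $H$ and $D$ are optimal. We also do not know whether polynomial computation is possible under (A) alone. The search for a level by one-sided tests in Proposition 2 is related to the posted price problem of [15].
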